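\documentclass{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem,hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\hypo}{hypo}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ind}{\operatorname{ind}_+}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bx}{\bm{x}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

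\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{From data processing and additivity to self-concordance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-concordant barriers for quantum divergences have so far been derived from explicit formulas for the divergences. We derive them from axioms. Let $Q$ be a positive function of $d$ positive definite matrices of arbitrary size $n$ that is unitarily invariant, homogeneous of degree one, additive under direct sums, and multiplicative under tensor products. We show that if $Q$ is jointly concave, then it is real analytic and operator concave along lines, and the natural logarithmic barrier for its hypograph is self-concordant with the optimal parameter $1+dn$. The corresponding statement holds if $Q$ is jointly convex, of order $\alpha\le2$, and nondecreasing in its first argument. For such functions of order $\alpha>2$, a reweighted barrier has parameter $1+(\alpha-1)^3dn$. Together with recent results of Roy, this gives optimal barriers for all additive quantum R\'enyi divergences of order $\alpha\in(0,1]$ that satisfy data processing. The monotonicity assumption cannot be removed: among the convex $\alpha$-$z$ trace functions with $\alpha>1$ and $n\ge2$, the natural barrier fails, however it is weighted, except in the sandwiched and Petz cases. For these functions we construct lifted barriers whose parameter is linear in $n$ for fixed $\alpha$ and $z$.
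\end{abstract}

\section{Introduction}

An interior-point method can handle a convex constraint $t\geq f(x)$ once a self-concordant barrier for it is available~\cite{NN}. The first candidate is the \emph{natural barrier}
\begin{equation}\label{eq:natural}
(t,x)\mapsto-\log(t-f(x))+G(x),
\end{equation}
where $G$ is a self-concordant barrier for the domain of $f$. He, Saunderson and Fawzi~\cite{HSF} proved that~\eqref{eq:natural} is self-concordant whenever $f$ is $C^3$ and \emph{operator convex along lines}, meaning that its restriction to each line is an operator convex function of one variable. They found this property, or its concave counterpart, in the quantum relative entropy, in noncommutative perspectives, and in the sandwiched R\'enyi trace function of order $\alpha\in[\frac12,2]$.

Operator convexity along lines is much more restrictive than convexity, so it is natural to ask why these functions all have it. The existing proofs start from a formula for the function, and different formulas need different arguments. In this paper we show that, in large classes, the property is forced by the axioms that such functions are designed to satisfy.

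By a \emph{tuple of size $n$} we mean $\bX=(X_1,\dots,X_d)\in(\HH^n_{++})^d$, where $\HH^n_{++}$ is the cone of positive definite Hermitian matrices. Matrix operations act on tuples entry by entry.

\begin{defn}\label{def:Q}
Let $a_1,\dots,a_d$ be real numbers with sum one. A \emph{R\'enyi functional} with these exponents is a function $Q$ from tuples of all sizes to $(0,\infty)$ such that
\begin{enumerate}[label=(R\arabic*)]
\item $Q(\bx)=x_1^{a_1}\cdots x_d^{a_d}$ in size one, and $Q(U^*\bX U)=Q(\bX)$ for unitary $U$;
\item $Q(\bX\oplus\bX')=Q(\bX)+Q(\bX')$ and $Q(\bX\otimes\bX')=Q(\bX)Q(\bX')$;
\item $Q$ is jointly concave in every size, or jointly convex in every size.
\end{enumerate}
\end{defn}

Given the other axioms, (R3) is a standard reformulation of the data processing inequality. If $Q$ is convex, then convexity of the monomial in (R1) forces exactly one exponent to be positive. We label the arguments so that this is $a_1$, and call $\alpha\coloneqq a_1\geq1$ the \emph{order} of $Q$. We call a convex R\'enyi functional \emph{monotone} if it is nondecreasing in $X_1$ for the Loewner order. Our main theorem assumes neither a formula for $Q$ nor any smoothness.

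\begin{thm}\label{thm:main}
Let $Q$ be a R\'enyi functional, and let $n$ be a positive integer.
\begin{enumerate}[label=(\roman*)]
\item If $Q$ is concave, then it is real analytic and operator concave along lines on $(\HH^n_{++})^d$, and
\[
(t,\bX)\mapsto-\log(Q(\bX)-t)-\sum_{i=1}^d\log\det X_i
\]
is a $(1+dn)$-self-concordant barrier for $\cl\hypo Q$.
\item If $Q$ is convex and monotone of order $\alpha$, and $\beta=\max\{1,\alpha-1\}$, then $Q$ is real analytic and
\[
(t,\bX)\mapsto-\log(t-Q(\bX))-\beta^3\sum_{i=1}^d\log\det X_i
\]
is a $(1+\beta^3dn)$-self-concordant barrier for $\cl\epi Q$. If $\alpha\le2$, then $Q$ is operator convex along lines.
\end{enumerate}
No self-concordant barrier for these cones has parameter below $1+dn$. Hence the barrier in (i), and the barrier in (ii) for $\alpha\le2$, are optimal.
\end{thm}
\begin{proof}
See Section~\ref{sec:main}.
\end{proof}

\subsection{Quantum R\'enyi divergences}

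The best known R\'enyi functionals of two matrices belong to the family
\[
\Psi_{p,q,s}(X,Y)\coloneqq\tr\bigl[(Y^{q/2}X^pY^{q/2})^s\bigr].
\]
The choice $(p,q,s)=(\frac\alpha z,\frac{1-\alpha}z,z)$ defines the $\alpha$-$z$ divergences~\cite{AD}. It gives the Petz trace function when $z=1$, and the sandwiched trace function, denoted $\Psi_\alpha$, when $z=\alpha$. The function $\Psi_{1/2}$ is the root fidelity. Convexity of $\Psi_\alpha$ for all $\alpha\geq1$ is proved in~\cite{FL}, and Zhang~\cite{Zhang} completed the list of convex and concave $\Psi_{p,q,s}$. Further examples, in any number of arguments, are built from matrix geometric means~\cite{BV}.

\paragraph{Axiomatic descriptions}
Following Roy~\cite{Roy}, an \emph{additive quantum R\'enyi divergence of order $\alpha$} is a real function $D(\rho\|\sigma)$ of pairs of positive definite density matrices of all sizes with three properties. It is additive under tensor products, it does not increase under quantum channels, and on diagonal pairs it is the classical R\'enyi divergence of order $\alpha$. For $\alpha=1$ these are the additive quantum relative entropies.

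Extending a classical theorem of Mu, Pomatto, Strack and Tamuz~\cite{MPST}, Haapasalo~\cite{Haa} represented additive quantum divergences as mixtures of basic ones. Roy~\cite{Roy} showed that for $\alpha\ne1$ the extreme ones are the functions $\frac1{\alpha-1}\log Q$, and identified them with limits of a complex interpolation construction on two circles. He reports overlapping work of Zeng. The proof of Theorem~\ref{thm:main} does not use this classification. We use~\cite{Roy} only in Corollary~\ref{cor:div}.

\paragraph{Known barriers}
Fawzi and Saunderson~\cite{FS} obtained optimal barriers for the Umegaki relative entropy, the Petz trace functions, and noncommutative perspectives. The paper~\cite{HSF} added $\Psi_\alpha$ for $\alpha\in[\frac12,2]$ and matrix-valued concave functions that respect direct sums and unitary conjugation. It also observed that the method of Epstein and Hiai~\cite{Epstein,Hiai} covers all concave $\Psi_{p,q,s}$. It left open the convex range with $p\geq1$, apart from the special cases just mentioned.

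\paragraph{Main results}
Theorem~\ref{thm:main} rests on the following structure theorem. It says that the root fidelity generates all concave R\'enyi functionals, and that the trace of the positive part generates all convex ones.

\begin{thm}\label{thm:structure}
Let $Q$ be a R\'enyi functional. There is a sequence of functions converging to $Q$, locally uniformly in every size, of the following form.
\begin{enumerate}[label=(\roman*)]
\item If $Q$ is concave, they are
\[
\bX\mapsto\tfrac12\tr[BP(\bX)]+\tfrac12\Psi_{1/2}\bigl(BP(\bX)B,\,P(\bX)\bigr),
\]
where $P(\bX)=\sum_iP_i\otimes X_i$ with $P_i\succ0$, and $B=M^{-1}\otimes I$ with $M$ Hermitian and invertible.
\item If $Q$ is convex, they are $\bX\mapsto\tr\bigl(\sum_iL_i\otimes X_i\bigr)_+$ with $L_i$ Hermitian.
\end{enumerate}
The coefficients $P_i,M,L_i$ are finite matrices that do not depend on $\bX$ or on its size.
\end{thm}
\begin{proof}
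See Section~\ref{sec:pencils}.
\end{proof}

To prove this we attach $n$ ``eigenvalues'' with sum $Q(\bX)$ to each tuple, and show that they interlace under compression. The coefficient matrices are then obtained from the gradient of a single eigenvalue at a suitable large tuple.

We next pass from functionals to divergences. Extend a divergence $D$ to $\HH^n_{++}\times\HH^n_{++}$ by
\[
\widehat D(X\|Y)\coloneqq x\,D(X/x\,\|\,Y/y)+x\log(x/y),\qquad x=\tr X,\quad y=\tr Y.
\]
This extension is homogeneous of degree one. For the Umegaki relative entropy it equals $\tr[X\log X-X\log Y]$.

\begin{cor}\label{cor:div}
Let $D$ be any additive quantum R\'enyi divergence of order $\alpha\in(0,1]$. Then $\widehat D$ is real analytic and operator convex along lines, and
\[
(t,X,Y)\mapsto-\log(t-\widehat D(X\|Y))-\log\det X-\log\det Y
\]
is a self-concordant barrier for $\cl\epi\widehat D$ with the optimal parameter $1+2n$.
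\end{cor}
\begin{proof}
See Section~\ref{sec:div}, where the results of~\cite{Roy} that we need are stated.
\end{proof}

Our last result treats the convex range of $\Psi_{p,q,s}$ with $p\geq1$, which is scenario (iii) in~\cite[Section~6]{HSF}. Taking $s=1/(p+q)$ in part (ii) shows that Theorem~\ref{thm:main}(ii) is false without monotonicity.

\begin{thm}\label{thm:pqs}
Let $1\le p\le2$, $-1\le q\le0$, $p+q>0$ and $s\geq1/(p+q)$. There is $\beta\geq1$, depending only on $p,q,s$, for which the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $p=1$, $q=0$ or $s=1$, then
\begin{equation}\label{eq:weighted}
(t,X,Y)\mapsto-b\log(t-\Psi_{p,q,s}(X,Y))-c\log\det X-c\log\det Y,
\end{equation}
with $b=1$ and $c=\beta^3$, is a $(1+2\beta^3n)$-self-concordant barrier for $\cl\epi\Psi_{p,q,s}$.
\item In all other cases, if $n\geq2$, then~\eqref{eq:weighted} is not self-concordant for any $b,c>0$.
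\item For the exponents in (ii), $\cl\epi\Psi_{p,q,s}$ has a $(1+4\beta^3n)$-self-concordant barrier. It is the partial minimum of an explicit barrier with at most two additional variables in $\HH^n$.
\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{sec:pqs}.
\end{proof}

\section{Preliminaries}

Tuples of Hermitian matrices carry the inner product $\inp{\bG}{\bH}=\sum_i\tr[G_iH_i]$. We write $\re A=(A+A^*)/2$. For Hermitian $A$, we write $A_+$ for its positive part and $\ind A$ for its number of positive eigenvalues. We use the representation theory of $GL_n(\CC)$ as found in~\cite{FH,Mac}. We also use the fact that convex functions on an open convex set that converge on a dense subset converge locally uniformly~\cite[Theorem~10.8]{Rock}.

\subsection{Operator convexity along lines}

Let $\Omega$ be an open convex set. A function $f:\Omega\to\RR$ is operator convex along lines if $t\mapsto f(x+th)$ is operator convex on $(-1,1)$ whenever $x\in\Omega$ and $x\pm h\in\cl\Omega$. We need two classical facts~\cite[Chapter~V]{Bhatia}.

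\begin{lem}\label{lem:loewner}
\begin{enumerate}[label=(\roman*)]
\item An operator convex function on $(-1,1)$ has the form
\[
F(t)=c_0+c_1t+c_2\int_{-1}^1\frac{t^2}{1-st}\,d\pi(s),
\]
where $c_2\geq0$ and $\pi$ is a probability measure. In particular, its Taylor coefficients at zero satisfy $|c_k|\le c_2$ for $k\geq2$.
\item If $g:(-1,1)\to\RR$ continues analytically to the upper half-plane with $\im g\geq0$, then $t\,g(t)$ is operator convex on $(-1,1)$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:closed}
The real analytic functions on $\Omega$ that are operator convex along lines form a convex cone. This cone contains every finite pointwise limit of a sequence of its elements.
\end{lem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{Self-concordant barriers}

A $C^3$ convex function $G$ is self-concordant if $|\D^3G[h,h,h]|\le2(\D^2G[h,h])^{3/2}$. It is a $\nu$-self-concordant barrier if it also tends to infinity at the boundary of its domain and satisfies $(\D G[h])^2\le\nu\,\D^2G[h,h]$. We call a $C^3$ convex function $f:\Omega\to\RR$ \emph{$\beta$-compatible} if
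\[
|\D^3f(x)[h,h,h]|\le3\beta\,\D^2f(x)[h,h]\qquad\text{whenever }x\in\Omega,\ x\pm h\in\cl\Omega.
\]
In the convention of~\cite{NN,HSF}, this is compatibility of $-f$. It is preserved by nonnegative linear combinations, affine substitutions, and passage to a smaller domain. By Lemma~\ref{lem:loewner}(i), a $C^3$ function that is operator convex along lines is $1$-compatible. This is the scalar case of~\cite[Theorem~3.1]{HSF}.

\begin{lem}[{\cite[Theorem~5.4.4]{Nes}}]\label{lem:barrier}
If $f$ is $\beta$-compatible on $\Omega$ with $\beta\geq1$, and $G$ is a $\nu$-self-concordant barrier for $\cl\Omega$, then $-\log(t-f(x))+\beta^3G(x)$ is a $(1+\beta^3\nu)$-self-concordant barrier for $\cl\epi f$.
\end{lem}

\begin{lem}[{\cite[Proposition~3.11]{FS}}]\label{lem:lower}
If $f:\RR^m_{++}\to\RR$ is convex and homogeneous of degree one, then every self-concordant barrier for $\cl\epi f$ has parameter at least $1+m$.
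\end{lem}

\section{R\'enyi functionals and linear pencils}\label{sec:pencils}

In this section we prove Theorem~\ref{thm:structure}. Fix a R\'enyi functional $Q$. Put $\varepsilon=1$ in the convex case and $\varepsilon=-1$ in the concave case, and let $Q$ be zero on the tuple of size zero. Tensoring with scalars gives
\begin{equation}\label{eq:scaling}
Q(c_1X_1,\dots,c_dX_d)=c_1^{a_1}\cdots c_d^{a_d}\,Q(\bX)\qquad(c_i>0).
\end{equation}

\subsection{Differentiability}

\begin{lem}\label{lem:mono}
If $Q$ is concave, it is nondecreasing in every argument. If $Q$ is convex, it is nonincreasing in $X_2,\dots,X_d$, and $Q(V^*\bX V)\le Q(\bX)$ for every injective contraction $V$.
\end{lem}
\begin{proof}
A positive concave function on a ray is nondecreasing, which gives the first claim. Let $Q$ be convex, $i\geq2$ and $K\succ0$. By~\eqref{eq:scaling},
\[
Q(\dots,X_i+tK,\dots)=t^{a_i}Q(\dots,K+X_i/t,\dots).
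\]
This is bounded as $t\to\infty$ and convex in $t$, so it is nonincreasing.

If $V$ is an isometry, then the average of $\bX$ and its conjugate by the unitary $2VV^*-I$ has $V^*\bX V$ as a direct summand. Hence $Q(V^*\bX V)\le Q(\bX)$. If $V$ is a contraction, then $V^*\bX V+\delta(I-V^*V)$ is an isometric compression of $\bX\oplus\delta I$, and we let $\delta\to0$.
\end{proof}

The next proof uses a variance computation of the kind familiar from de Finetti theorems.

\begin{lem}\label{lem:C1}
The function $Q$ is continuously differentiable.
\end{lem}
\begin{proof}
We say ``subgradient'' for supergradient in the concave case. For a tuple $\bW$ and a Hermitian matrix $A$, define a direction $\Phi_{\bW}(A)$ by one of the following rules.
\begin{enumerate}[label=(\alph*)]
\item Its $i$th entry is $W_i^{1/2}AW_i^{1/2}$ and the others vanish. Here $i$ is fixed, with $i\geq2$ in the convex case.
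\item In the convex case only, $\Phi_{\bW}(A)=A\bW+\bW A$.
\end{enumerate}
These directions span $(\HH^n)^d$, because $A\mapsto AW_1+W_1A$ is onto. Fix one rule. By Lemma~\ref{lem:mono}, there is a sign such that $\omega(A)=\pm\inp{\bG}{\Phi_{\bW}(A)}$ is a positive functional for every subgradient $\bG$ at $\bW$. If $E$ is a projection commuting with $\bW$, then moving along $\Phi_{\bW}(E)$ rescales a direct summand. So~\eqref{eq:scaling} gives $\omega(E)=c\,Q(\bW|_{\operatorname{ran}E})$, with $c=|a_i|$ under (a) and $c=2$ under (b).

Let $\bX$ have size $n$, scaled so that $Q(\bX)=1$, and let $\tr A^2=1$. In terms of one-sided directional derivatives, put
\[
\kappa=Q'(\bX;\Phi_{\bX}(A))+Q'(\bX;-\Phi_{\bX}(A)).
\]
It suffices to show that $\kappa=0$. Indeed, the subgradient at $\bX$ is then unique, and a differentiable convex or concave function is $C^1$.

Let $\bW=\bX^{\otimes2N}$ and $\Delta(A)=\frac1N\sum_{j=1}^{2N}(-1)^jA^{(j)}$, where $A^{(j)}$ acts on the $j$th factor. Multiplicativity and local Lipschitz continuity give $Q'(\bW;\Phi_{\bW}(\Delta(A)))=\kappa$. Choose a subgradient at $\bW$ that attains this value, and let $\omega$ be its functional. Then $\omega(I)=c$. For the swap $S_{jk}$ of any two factors,
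\[
\omega(S_{jk})=c'\coloneqq c\,\bigl(Q(\Sym^2\bX)-Q(\wedge^2\bX)\bigr).
\]
Complete $A$ to an orthonormal basis $(A_l)$ of $\HH^n$. Since $\sum_lA_l^2=nI$ and $\sum_lA_l\otimes A_l$ is the swap,
\[
\sum_l\Delta(A_l)^2=\frac1{N^2}\Bigl(2NnI+\sum_{j\ne k}(-1)^{j+k}S_{jk}\Bigr).
\]
The signs in the last sum add up to $-2N$. By the Cauchy--Schwarz inequality,
\[
\kappa^2\le\omega(I)\,\omega(\Delta(A)^2)\le2c(nc-c')/N.
\]
Letting $N\to\infty$ gives $\kappa=0$.
\end{proof}

\subsection{The eigenvalues of a tuple}

All representations below are polynomial, with inner products such that $\pi(g^*)=\pi(g)^*$. They decompose orthogonally into irreducibles, and isomorphic ones are unitarily equivalent. A spectrum is also extracted from tensor powers in~\cite[Section~4]{Roy}, by means of supporting functionals. Here we use total positivity.

\begin{lem}\label{lem:spectrum}
For $\bX$ of size $n$, the roots $\lambda(\bX)$ of $\sum_{k=0}^n(-1)^kQ(\wedge^k\bX)\,t^{n-k}$ are positive and sum to $Q(\bX)$. Write $\Lambda=\diag\lambda(\bX)$ and $\Lambda'=\diag\lambda(\bX')$. Then the lists
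\[
\lambda(\pi(\bX)),\qquad\lambda(\bX\oplus\bX'),\qquad\lambda(\bX\otimes\bX'),\qquad\lambda(\bX^{-\top})
\]
are the eigenvalues of $\pi(\Lambda)$, $\Lambda\oplus\Lambda'$, $\Lambda\otimes\Lambda'$ and $\Lambda^{-1}$, respectively.
\end{lem}
\begin{proof}
By (R1) and (R2), the map $\pi\mapsto Q(\pi(\bX))$ defines a homomorphism on the ring of symmetric polynomials spanned by the characters. It agrees with evaluation at $\lambda(\bX)$ on the elementary symmetric polynomials $e_k$, which generate this ring. Hence $Q(\pi(\bX))=\tr\pi(\Lambda)$ for every $\pi$.

By the Jacobi--Trudi identity, each minor of the Toeplitz matrix $(e_{j-i})$ is zero or a skew Schur polynomial, and skew Schur polynomials are characters of representations. All these minors are therefore nonnegative at $\lambda(\bX)$. The Aissen--Schoenberg--Whitney theorem~\cite{ASW} states that a polynomial whose coefficients form such a totally nonnegative Toeplitz matrix has only real nonpositive zeros. Applying it to $\prod_k(1+\lambda_kt)$, and using $Q(\wedge^n\bX)>0$, shows that every $\lambda_k$ is positive.

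Irreducible representations of $GL_n\times GL_{n'}$ are tensor products of irreducibles. So $Q(\Pi(\bX,\bX'))=\tr\Pi(\Lambda,\Lambda')$ for every representation $\Pi$ of this group. The first three rules follow by taking $\Pi(g,g')$ to be $\wedge^k\pi(g)$, $\wedge^k(g\oplus g')$ and $\wedge^k(g\otimes g')$. The fourth follows from $\wedge^{n-1}g\cong\det(g)\,g^{-\top}$.
\end{proof}

It is convenient to treat the inner product as one more argument. An \emph{extended tuple} is $\bZ=(Z_0,\dots,Z_d)\in(\HH^n_{++})^{d+1}$. Its \emph{eigenvalues} $\mu_1(\bZ)\geq\dots\geq\mu_n(\bZ)$ are the numbers
\[
\lambda^\varepsilon,\qquad\lambda\in\lambda\bigl(Z_0^{-1/2}(Z_1,\dots,Z_d)Z_0^{-1/2}\bigr).
\]
They are invariant under $\bZ\mapsto g^*\bZ g$ for invertible $g$, and they obey the rules of Lemma~\ref{lem:spectrum} for $\pi$, $\oplus$ and $\otimes$. They are homogeneous of degree $-\varepsilon$ in $Z_0$ and of degree $\varepsilon a_i$ in $Z_i$.

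By Lemma~\ref{lem:C1}, the monic polynomial with roots $\mu_k$ has $C^1$ coefficients. Thus the power sums $J_r=\sum_k\mu_k^r$, $r=1,2,\dots$, are $C^1$. By contour integration, so are the sum and the product of any group of eigenvalues that is separated from the others.

\begin{lem}\label{lem:top}
\begin{enumerate}[label=(\roman*)]
\item If $V$ is injective, then $\mu_1(V^*\bZ V)\le\mu_1(\bZ)$.
\item Each $\mu_k$ is locally Lipschitz. If $k=1$ or $\mu_{k-1}(\bW)>\mu_k(\bW)$, then
\[
\mu_k(\bW+\bH)=\mu_k(\bW)+\sigma(\bH)+o(\|\bH\|)
\]
for a sublinear function $\sigma$.
\item If $Q$ is convex and monotone, then $\mu_1$ is nondecreasing in $Z_1$.
\end{enumerate}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:spectrum},
\begin{equation}\label{eq:sym}
\mu_1(\bZ)=\lim_{N\to\infty}J_1(\Sym^N\bZ)^{1/N}.
\end{equation}
This gives (iii), since $\Sym^N$ preserves the Loewner order on positive matrices.

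For (i), we may assume after congruences that $\bZ=(I,\bX)$ and that $V$ is an isometry. Then $\Sym^NV$ is also an isometry, so by~\eqref{eq:sym} it suffices to show that isometric compression does not increase $J_1$. In the convex case $J_1(I,\bX)=Q(\bX)$, and this is Lemma~\ref{lem:mono}. In the concave case $J_1(I,\bX)=Q(\bY^{-1})$ with $\bY=\bX^\top$. Let $U=\bar V$. Then $\bY^{-1}\succeq U(U^*\bY U)^{-1}U^*$. Hence for each $c\in(0,1)$ there is $\delta>0$ with
\[
\bY^{-1}\succeq c\,(U^*\bY U)^{-1}\oplus\delta I
\]
in a basis adapted to $U$. Lemma~\ref{lem:mono} gives $Q(\bY^{-1})\geq c\,Q((U^*\bY U)^{-1})$, and we let $c\to1$.

For (ii), a convex combination of $\bZ$ and $\bZ'$ is a compression of $\bZ\oplus\bZ'$, so $\mu_1$ is quasiconvex. The positive function $\bX\mapsto\mu_1(I,\bX)^\varepsilon$ is homogeneous of degree one. It is therefore convex if $\varepsilon=1$ and concave if $\varepsilon=-1$. In both cases $\mu_1(I,\bX)$ is convex in $\bX$. Thus $(\mu_1\cdots\mu_k)(\bZ)=\mu_1(\wedge^k\bZ)$ is a convex function composed with a smooth map. Part (ii) follows on dividing by $\mu_1\cdots\mu_{k-1}$, which is $C^1$ near $\bW$ under the gap assumption.
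\end{proof}

\subsection{Interlacing}

We now extend Lemma~\ref{lem:top}(i) to all eigenvalues. The tool is a formula for the effect of perturbing just one factor of a tensor power.

\begin{lem}\label{lem:cycle}
Suppose that $m(t)=\diag\mu(\bZ+t\bH)$ is differentiable at $t=0$, with value $m$ and derivative $\dot m$. Let $U$ be an isometry onto a $GL_n$-invariant subspace of $(\CC^n)^{\otimes N}$, and set
\[
\bW=U^*\bZ^{\otimes N}U,\qquad\bK=U^*(\bH\otimes\bZ^{\otimes(N-1)})U.
\]
Then, for every positive integer $r$,
\[
\D J_r(\bW)[\bK]=r\tr\bigl[UU^*(\dot mm^{-1}\otimes I)(m^r)^{\otimes N}\bigr].
\]
\end{lem}
\begin{proof}
Let $\cA_N$ be the algebra spanned by the permutations of the factors. By Schur--Weyl duality, its orthogonal projections are exactly those onto invariant subspaces. The gradient $\bG$ of $J_r$ at $\bZ^{\otimes N}$ commutes with $\cA_N$, since conjugation by a unitary in $\cA_N$ fixes $\bZ^{\otimes N}$. Let $\bH^{[j]}$ be $\bZ^{\otimes N}$ with its $j$th factor replaced by $\bH$. For $b\in\cA_N$ define
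\[
\omega_j(b)=\sum_i\tr\bigl[G_i\,b\,H_i^{[j]}\bigr]-r\tr\bigl[b\,(\dot mm^{-1})^{(j)}(m^r)^{\otimes N}\bigr].
\]
Since $J_r$ is additive under direct sums, its gradient at $\bW$ is $U^*\bG U$. So the claim is that $\omega_1(UU^*)=0$. We show that $\omega_1$ vanishes on all of $\cA_N$.

Take projections $E_1\in\cA_l$ and $E_2\in\cA_{N-l}$, with associated representations $\pi_1$ and $\pi_2$. By Lemma~\ref{lem:spectrum},
\[
J_r\bigl(\pi_1(\bZ+t\bH)\otimes\pi_2(\bZ)\bigr)=\tr\pi_1(m(t)^r)\,\tr\pi_2(m^r).
\]
Differentiating gives $\sum_{j\le l}\omega_j(E_1\otimes E_2)=0$. By linearity, $\sum_{j\le l}\omega_j$ vanishes on $\cA_l\otimes\cA_{N-l}$.

Now let $b$ be a permutation. Relabelling the factors $2,\dots,N$ does not change $\omega_1(b)$, so we may assume that the cycle of $b$ through $1$ is $(1\,2\cdots l)$. This cycle commutes with $b$ and with $\bG$, and conjugating by it shows that $\omega_1(b)=\dots=\omega_l(b)$. These numbers sum to zero, so $\omega_1(b)=0$.
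\end{proof}

\begin{prop}\label{prop:interlace}
If $V$ is injective, then $\mu_k(V^*\bZ V)\le\mu_k(\bZ)$ for all $k$ up to the size of $V^*\bZ V$. If $Q$ is convex and monotone, then every $\mu_k$ is nondecreasing in $Z_1$.
\end{prop}
\begin{proof}
Let $A\succeq0$, and consider directions of two kinds:
\begin{enumerate}[label=(\alph*)]
\item $\bH=\bx A\coloneqq(x_0A,\dots,x_dA)$, where $\bx$ is an extended tuple of size one with $\mu_1(\bx)\le\mu_k(\bZ)$;
\item $\bH=(0,-A,0,\dots,0)$, when $Q$ is convex and monotone.
\end{enumerate}
We claim that $\dot\mu_k\le0$ whenever the hypothesis of Lemma~\ref{lem:cycle} holds. Let $C=\{j:\mu_j(\bZ)=\mu_k(\bZ)\}$. Since the eigenvalues are sorted, all $\dot\mu_j$ with $j\in C$ are equal. We may therefore assume that $k=\min C$.

For $l\geq1$, let $\rho$ be the partition with $k-1$ parts equal to $l$. Realize the irreducible module $\mathsf S_\rho$ inside a tensor power, and let $v_\rho$ be its unit highest weight vector. We apply Lemma~\ref{lem:cycle} to the submodule $\mathsf S_{\rho+e_k}\subset\CC^n\otimes\mathsf S_\rho$, where $e_j$ now denotes a coordinate vector. Then $\mu_1(\bW)=(\mu_1\cdots\mu_{k-1})^l\mu_k$, with the right side evaluated at $\bZ$.

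In case (a), $\bW+t\bK$ is a compression of $\bW\oplus(\bx I\otimes\pi_\rho(\bZ))$, whose largest eigenvalue is $\mu_1(\bW)$. In case (b), moving along $\bK$ only decreases $W_1$. In both cases Lemma~\ref{lem:top} gives $\mu_1(\bW+t\bK)\le\mu_1(\bW)$ for small $t>0$. Choose a sequence $t\downarrow0$ along which the difference quotient of each $\mu_j(\bW+t\bK)$ has a limit $\delta_j$. Then
\[
\D J_r(\bW)[\bK]=r\sum_j\mu_j(\bW)^{r-1}\delta_j,
\]
and $\delta_j\le0$ whenever $\mu_j(\bW)=\mu_1(\bW)$. Divide the identity of Lemma~\ref{lem:cycle} by $r\mu_1(\bW)^r$ and let $r\to\infty$. This gives
\begin{equation}\label{eq:topspace}
\tr\bigl[E\,(\dot mm^{-1}\otimes I)\bigr]\le0,
\end{equation}
where $E$ projects onto the top eigenspace of the action of $m$ on $\mathsf S_{\rho+e_k}$.

A weight occurs in this eigenspace exactly when its partial sums equal those of $\rho+e_k$ at every index $j$ with $\mu_j>\mu_{j+1}$. All entries of weights lie in $[0,l]$, so these weights are $\rho+e_j$ for $j\in C$. Each is a permutation of the highest weight, and hence has multiplicity one.

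The vector $e_j\otimes v_\rho$ has weight $\rho+e_j$, and for $j\geq k$ its component in $\mathsf S_{\rho+e_k}$ has squared norm $l/(l+k-1)$. This is clear for $k=1$. For $k\geq2$, Pieri's rule gives $\CC^n\otimes\mathsf S_\rho=\mathsf S_{\rho+e_1}\oplus\mathsf S_{\rho+e_k}$. In terms of matrix units, the operator $\sum_{u,v}E_{uv}\otimes d\pi_\rho(E_{vu})$ acts on these summands by $l$ and $1-k$, the contents of the added boxes. Its expectation in $e_j\otimes v_\rho$ is $\rho_j=0$, which gives the stated norm. Letting $l\to\infty$ in~\eqref{eq:topspace} now yields $\sum_{j\in C}\dot\mu_j/\mu_j\le0$, and the claim follows.

Along a line the eigenvalues are locally Lipschitz, so they are differentiable almost everywhere and are the integrals of their derivatives. Case (b) therefore proves the second assertion. Case (a) gives
\[
\mu_k(\bZ+t\bx A)\le\max\{\mu_k(\bZ),\mu_1(\bx)\}\qquad(t\geq0).
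\]
After a congruence, let $V$ be the inclusion of the leading coordinates, and let $A$ project onto the remaining ones. Congruence by $I\oplus t^{-1/2}I$ turns $\bZ+t\bx A$ into a tuple that converges to $V^*\bZ V\oplus\bx I$ as $t\to\infty$. Choosing $\bx$ with $\mu_1(\bx)\le\mu_k(\bZ)$ proves the first assertion.
\end{proof}

Let $\cN_c(\bZ)$ be the number of eigenvalues of $\bZ$ that exceed $c$. For any matrix $V$ of suitable shape, $\bW+V^*\bZ V$ is a compression of $\bW\oplus\bZ$ by an injective map. Hence
\begin{equation}\label{eq:weyl}
\cN_c(\bW+V^*\bZ V)\le\cN_c(\bW)+\cN_c(\bZ).
\end{equation}

\subsection{Pencils from gradients}

Given $\bL=(L_0,\dots,L_d)\in(\HH^m)^{d+1}$ and an extended tuple $\bZ$ of size $n$, define a Hermitian operator on $\CC^{n\times m}$ by
\[
\cL(\bZ)V=\sum_iZ_iVL_i.
\]
Its matrix is $\sum_iL_i^\top\otimes Z_i$. Turning a linear functional into a pencil in this way is familiar from the separation theory of matrix convex sets~\cite{EW}. Here~\eqref{eq:weyl} also bounds the inertia of the pencil.

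\begin{lem}\label{lem:index}
Let $c$ be a simple eigenvalue of $\bW$, with gradient $\bL$. Then $\ind\cL(\bZ)\le\cN_c(\bZ)$ for every extended tuple $\bZ$.
\end{lem}
\begin{proof}
Let $l=\ind\cL(\bZ)$, and choose $V_1,\dots,V_l$ orthonormal for the form $\inp{V}{\cL(\bZ)V'}$. Put $V=[V_1\ \cdots\ V_l]$ and $\bH=V^*\bZ V$. Expand $\bH=\sum_jA_j\otimes\bK_j$ in a basis $A_0=I,A_1,\dots$ of $\HH^l$. Orthonormality says that $\sum_j\inp{\bL}{\bK_j}A_j=I$. Thus $\inp{\bL}{\bK_0}=1$, and $\inp{\bL}{\bK_j}=0$ for $j>0$.

The tuple $I_l\otimes\bW$ has $c$ as an eigenvalue of multiplicity $l$. Diagonalizing $A_j$ shows that, along $A_j\otimes\bK_j$, these $l$ eigenvalues all move with speed one if $j=0$, and with speed zero otherwise. Along $\bH$, the largest of them has speed at most one, by the sublinearity in Lemma~\ref{lem:top}(ii). Their sum is $C^1$, so it has speed $l$. Hence each equals $c+t+o(t)$ at $I_l\otimes\bW+t\bH$. For small $t>0$ the count $\cN_c$ has increased by $l$, and~\eqref{eq:weyl} gives $l\le\cN_c(\bZ)$.
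\end{proof}

The eigenvalues are homogeneous of positive degree in $Z_{i_*}$, where $i_*=1$ in the convex case and $i_*=0$ in the concave case. By Euler's identity, the gradient $\bL$ of any differentiable eigenvalue satisfies $\tr[L_{i_*}Z_{i_*}]>0$. So there is a vector $v$ such that
\begin{equation}\label{eq:push}
\inp{\bL}{\bx vv^*}>0\quad\text{for all $\bx\in\RR^{d+1}_{++}$ close to the $i_*$th coordinate vector.}
\end{equation}

\begin{lem}\label{lem:simple}
In every size, the tuples $\bX$ for which $\lambda(\bX)$ has no repetitions are dense.
\end{lem}
\begin{proof}
It suffices to prove this for extended tuples. In a given open set, choose a point with the largest possible number of distinct eigenvalues. Near this point the multiplicities are constant, so each distinct eigenvalue is $C^1$. Let $c$ be one of them. By~\eqref{eq:push}, adding a small multiple of a suitable $\bx vv^*$ increases $\cN_c$ by the multiplicity of $c$. By~\eqref{eq:weyl}, this multiplicity is one.
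\end{proof}

The next lemma produces one pencil that detects any finite collection of simple eigenvalues.

\begin{lem}\label{lem:glue}
Suppose that each of $\bZ^1,\dots,\bZ^p$ has $1$ as a simple eigenvalue. Then there is $\bL$ such that $\ind\cL(\bZ)\le\cN_1(\bZ)$ for all $\bZ$, and such that for each $j$ some $V_j$ satisfies
\[
\cL(\bZ^j)V_j=0,\qquad-\varepsilon\tr[L_0V_j^*Z^j_0V_j]=1/p.
\]
If $Q$ is convex and monotone, we can also ensure that $L_1\succeq0$.
\end{lem}
\begin{proof}
By~\eqref{eq:push}, there are a single $\bx$ and vectors $v_j$ such that the eigenvalue $1$ of $\bZ^j$ has derivative one along $\bx v_jv_j^*$. Let $v=v_1\oplus\dots\oplus v_p$. Let $\bZ^j(s_j)$ be $\bZ^j$ with its zeroth entry multiplied by $(1+s_j)^{-\varepsilon}$, which multiplies its eigenvalues by $1+s_j$. Define
\[
\bW(s,t)=\bigoplus_j\bZ^j(s_j)+t\,\bx vv^*,\qquad k=1+\sum_j\cN_1(\bZ^j),\qquad\theta(s,t)=\mu_k(\bW(s,t)).
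\]
At $\bW=\bW(0,0)$, the directional derivative of $\mu_k$ is sublinear by Lemma~\ref{lem:top}(ii). It is invariant under conjugation by the matrices $\bigoplus_j\pm I$. Averaging over these shows that it does not increase when the off-diagonal blocks of a direction are deleted. Therefore
\begin{equation}\label{eq:theta}
\theta(s,t)\geq1+\max_js_j+t-o(\|s\|+t).
\end{equation}
Also $\theta(0,t)\le1+Ct$ for some $C>0$ and all small $t>0$.

For such $t$, minimize $\theta(\cdot,t)$ over the compact set where $\sum_js_j=0$ and $\max_js_j\le Ct$. On this set $\|s\|=O(t)$. By~\eqref{eq:theta}, the minimizer $s$ has $\max_js_j<Ct$. By~\eqref{eq:theta} and~\eqref{eq:weyl},
\[
\theta(s,t)>1+\max_js_j=\mu_k(\bW(s,0))\geq\mu_{k+1}(\bW(s,t)).
\]
The first $k-1$ eigenvalues stay away from $1$. So $\theta(s,t)$ is a simple eigenvalue, and it exceeds $1$. Let $\bL^t$ be its gradient. By Lemma~\ref{lem:index}, $\bL^t$ satisfies the required index bound. In the monotone case $L_1^t\succeq0$, by Proposition~\ref{prop:interlace}. These gradients are bounded because $\mu_k$ is locally Lipschitz, and both properties pass to a limit point $\bL$ as $t\to0$.

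Let $V_j$ be the coordinate projection onto the $j$th block. At the minimizer, the partial derivatives $\partial\theta/\partial s_j$ are all equal. In the limit, the numbers $-\varepsilon\tr[L_0V_j^*Z_0^jV_j]$ are therefore equal. Their sum is $-\varepsilon\tr[L_0W_0]$, which is one by Euler's identity.

Finally, differentiate the congruence invariance of $\mu_k$ at $\bW(s,t)$ and pass to the limit. This gives $\sum_iW_iL_i=0$. Since $Z_i^jV_j=V_jW_i$, we obtain $\cL(\bZ^j)V_j=V_j\sum_iW_iL_i=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}}

By Lemma~\ref{lem:simple}, there is a sequence $\bX^1,\bX^2,\dots$ of tuples with simple spectrum that is dense in every size. Fix $j$, and call $\bX^1,\dots,\bX^j$ the \emph{nodes}. Apply Lemma~\ref{lem:glue} to all the extended tuples $(\lambda I,\bX)$, where $\bX$ is a node and $\lambda\in\lambda(\bX)$. Replace each $L_i$ by its transpose, and write $L(\bX)=\sum_{i\geq1}L_i\otimes X_i$. For every tuple $\bX$ and every $c>0$,
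\begin{equation}\label{eq:inertia}
\ind\bigl(cL_0\otimes I+L(\bX)\bigr)\le\#\{\lambda\in\lambda(\bX):\lambda^\varepsilon>c^\varepsilon\}.
\end{equation}
Order $\lambda(\bX)$ so that $\lambda_1^\varepsilon\geq\dots\geq\lambda_n^\varepsilon$. At a node there are vectors $u_1,\dots,u_n$ with
\begin{equation}\label{eq:vectors}
L(\bX)u_k=-\lambda_k(L_0\otimes I)u_k,\qquad-\varepsilon\inp{u_k}{(L_0\otimes I)u_k}>0.
\end{equation}
Since the $\lambda_k$ are distinct, these vectors are orthogonal for both forms $L_0\otimes I$ and $L(\bX)$.

\paragraph{The concave case}
Consider~\eqref{eq:inertia} in size one. Letting $c\to0$ shows that $L_i\preceq0$ for $i\geq1$. Letting $c\to\infty$ shows that $\ind L_0\le1$, and equality holds by~\eqref{eq:vectors}. For small $\delta>0$, put $P_i=\delta I-L_i\succ0$ and $M=L_0-\delta I$. Then $M$ is invertible and $\ind M=1$.

The generalized eigenvalue problem $(M\otimes I)u=\xi P(\bX)u$ has exactly $n$ positive eigenvalues $\xi_1\geq\dots\geq\xi_n$. By~\eqref{eq:inertia}, $\xi_k\le1/\lambda_k$. At a node, the Courant--Fischer principle applied to the span of $u_1,\dots,u_k$ gives $\xi_k\geq1/\lambda_k-O(\delta)$. Choose $\delta$ so that $Q_j\coloneqq\sum_k1/\xi_k$ is within $1/j$ of $Q$ at all nodes. With $P=P(\bX)$ and $B=M^{-1}\otimes I$,
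\[
Q_j(\bX)=\tr(P^{1/2}BP^{1/2})_+=\tfrac12\tr[BP]+\tfrac12\tr\bigl[(P^{1/2}BPBP^{1/2})^{1/2}\bigr].
\]
This has the form in (i). These functions are concave and converge to $Q$ on a dense set, so they converge to $Q$ locally uniformly.

\paragraph{The convex case}
Consider~\eqref{eq:inertia} in size one. Letting $c\to\infty$ gives $L_0\preceq0$. For $i\geq2$, fixing $c\geq Q(\bx)$ and letting $x_i\to\infty$ gives $L_i\preceq0$. Letting $x_1\to\infty$ gives $\ind L_1\le1$.

Put $M=\delta I-L_0\succ0$ and $L_i^j=M^{-1/2}L_iM^{-1/2}$. Let $\xi_1\geq\xi_2\geq\cdots$ be the eigenvalues of $L^j(\bX)=\sum_{i\geq1}L_i^j\otimes X_i$. By~\eqref{eq:inertia}, $\xi_k\le\lambda_k$ for $k\le n$, and $\xi_k\le0$ for $k>n$. At a node, Courant--Fischer gives $\xi_k\geq\lambda_k-O(\delta)$ for $k\le n$. Choose $\delta$ so that these errors are at most $1/j$.

For $k\le n$, the sums $\xi_1+\dots+\xi_k$ are convex in $\bX$ and converge on a dense set as $j\to\infty$. They therefore converge locally uniformly to the continuous functions $\lambda_1+\dots+\lambda_k$. This proves (ii).\qed

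\medskip
We record the extra information obtained in the monotone case.

\begin{cor}\label{cor:pencil}
If $Q$ is convex and monotone, there are vectors $w_j$ and matrices $P_{j,i}\succeq0$ such that
\[
L^j(\bX)=w_jw_j^*\otimes X_1-\sum_{i\geq2}P_{j,i}\otimes X_i
\]
satisfies $\tr L^j(\bX)_+\le Q(\bX)$, and its $n$ largest eigenvalues converge to $\lambda(\bX)$, for every $n$ and every tuple $\bX$ of size $n$.
\end{cor}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:div}}\label{sec:main}

The lower bounds on the barrier parameters follow by restricting to diagonal matrices and applying Lemma~\ref{lem:lower}. By Lemma~\ref{lem:barrier}, it remains to establish analyticity, together with operator convexity along lines or compatibility.

\subsection{Concave functionals}

The root fidelity $\Psi_{1/2}$ is real analytic, and it is operator concave along lines by~\cite[Section~4.1]{HSF}. The map $\bX\mapsto(BP(\bX)B,P(\bX))$ is linear and takes tuples to positive definite pairs. Hence each function in Theorem~\ref{thm:structure}(i) is real analytic and operator concave along lines. By Lemma~\ref{lem:closed}, so is $Q$. This proves Theorem~\ref{thm:main}(i).

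\subsection{Monotone convex functionals}

Theorem~\ref{thm:main}(ii) follows from the next proposition. Its proof combines sector estimates in the style of Epstein~\cite{Epstein} with the pencils of Corollary~\ref{cor:pencil}.

\begin{prop}\label{prop:convex}
A monotone convex R\'enyi functional of order $\alpha$ is real analytic and $\beta$-compatible, where $\beta=\max\{1,\alpha-1\}$. If $\alpha\le2$, it is operator convex along lines.
\end{prop}
\begin{proof}
Write $\bX=(X_1,\bY)$ and $P_j(\bY)=\sum_{i\geq2}P_{j,i}\otimes X_i$. Let $\mathcal T$ be the set of tuples of complex $n\times n$ matrices with positive definite real parts. All powers below are principal.

\emph{Step 1: a formula for $Q$.} For $\bX\in\mathcal T$ and $\re z>0$, define
\[
R_j(\bY,z)=(w_j\otimes I)^*(zI+P_j(\bY))^{-1}(w_j\otimes I).
\]
Then
\begin{equation}\label{eq:det}
\det(zI-L^j(\bX))=\det(zI+P_j(\bY))\,\det(I-X_1R_j(\bY,z)).
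\end{equation}
Suppose first that $\bX$ is positive definite and $z>0$. By Sylvester's law of inertia, the number of eigenvalues of $L^j(\bX)$ above $z$ equals the number of eigenvalues of $X_1R_j(\bY,z)$ above $1$. This is the Birman--Schwinger principle. Apply it with $cX_1$ in place of $X_1$, for each $c>0$, and use $\lambda(cX_1,\bY)=c^\alpha\lambda(\bX)$. It follows that the eigenvalues of $X_1R_j(\bY,z)$ converge to the numbers $(\lambda_k(\bX)/z)^{1/\alpha}$. Taking traces and varying $X_1$ gives a matrix $R(\bY)\succ0$ with
\begin{equation}\label{eq:R}
R_j(\bY,z)\to z^{-1/\alpha}R(\bY),\qquad Q(\bX)=\tr\bigl[(X_1R(\bY))^\alpha\bigr].
\end{equation}

If $\re A\succ0$, then $A^{-1}=(\re A)^{-1/2}C(\re A)^{-1/2}$ for a contraction $C$. Hence $\|R_j(\bY,z)\|\le\|R_j(\re\bY,\re z)\|$ in operator norm. The right side is nonincreasing in $\re\bY$ and $\re z$, so the $R_j$ are locally uniformly bounded. By Vitali's theorem, $R$ extends holomorphically, and the convergence in~\eqref{eq:R} holds locally uniformly for complex arguments. For $v\ne0$, the function $\re\inp{v}{R(\bY)v}$ is harmonic, nonnegative, and positive at Hermitian points. Thus $\re R(\bY)\succ0$ throughout.

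\emph{Step 2: sectors.} Say that a matrix \emph{lies in} $[\phi_1,\phi_2]$ if every point of its numerical range is nonzero and has argument in this interval. Suppose that all entries of $\bX$ lie in $[\phi_1,\phi_2]\subset(-\frac\pi2,\frac\pi2)$. Put $\vartheta=\phi_2-\phi_1$ and $\gamma=1-1/\alpha$.

For $z=e^{i\phi_1}$ and for $z=e^{i\phi_2}$, the matrix $zI+P_j(\bY)$ lies in $[\phi_1,\phi_2]$. By~\eqref{eq:R}, $z^{-1/\alpha}R(\bY)$ then lies in $[-\phi_2,-\phi_1]$. Together these two statements show that $R(\bY)$ lies in $[-\gamma\phi_2,-\gamma\phi_1]$. Each eigenvalue of $X_1R(\bY)$ has the form $\zeta=\inp{u}{X_1u}/\inp{u}{R(\bY)^{-1}u}$. Therefore $\zeta\neq0$, $|\arg\zeta|<\pi$, and
\begin{equation}\label{eq:arg}
\phi_1-(\alpha-1)\vartheta\le\alpha\arg\zeta\le\phi_2+(\alpha-1)\vartheta.
\end{equation}
Every tuple in $\mathcal T$ lies in some such sector. So the formula in~\eqref{eq:R} extends $Q$ holomorphically to $\mathcal T$, and $Q$ is real analytic. By the identity theorem, $Q(c\bX)=cQ(\bX)$ for complex $c$ whenever $\bX$ and $c\bX$ belong to $\mathcal T$.

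\emph{Step 3: an inequality.} In the setting of Step 2, we claim that
\begin{equation}\label{eq:re}
\re Q(\bX)\le Q(\re\bX)\qquad\text{if }(\alpha-1)\vartheta\le\pi.
\end{equation}
By~\eqref{eq:arg} we have $|\alpha\arg\zeta|<3\pi/2$. So $\re\zeta^\alpha>0$ is possible only if $|\alpha\arg\zeta|<\pi/2$. The numbers $\zeta^\alpha$ with positive real part are therefore the zeros of $\det(I-z^{-1/\alpha}X_1R(\bY))$ in $\re z>0$, counted with multiplicity. By~\eqref{eq:det} and Hurwitz's theorem, they are limits of eigenvalues of $L^j(\bX)$, again with multiplicity.

By Schur triangularization, the sum of any subcollection of the eigenvalues of a matrix $A$ equals $\tr[EA]$ for an orthogonal projection $E$. Its real part is thus at most $\tr(\re A)_+$. Since $\re L^j(\bX)=L^j(\re\bX)$, Corollary~\ref{cor:pencil} bounds the sum of the positive numbers $\re\zeta^\alpha$ by $Q(\re\bX)$. This proves~\eqref{eq:re}.

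\emph{Step 4: lines.} Let $\bX$ be positive definite with $\bX\pm\bH\succeq0$, and put $F(t)=Q(\bX+t\bH)$. For $\im t>0$, define
\[
\bW(t)=i(\bX/t+\bH)=\frac{i(1+t)}{2t}(\bX+\bH)+\frac{i(1-t)}{2t}(\bX-\bH).
\]
Its real part is $|t|^{-2}(\im t)\bX$, and it lies in a sector of opening $\vartheta=\arg\frac{1+t}{1-t}$. By homogeneity,
\[
g(t)=-iQ(\bW(t))-Q(\bX)/t
\]
is an analytic continuation of $(F(t)-F(0))/t$ from $(-1,1)$ to the upper half-plane. By~\eqref{eq:re},
\[
\im g(t)=Q(\re\bW(t))-\re Q(\bW(t))\geq0\qquad\text{if }0<\vartheta<\pi/\beta.
\]
Define $\tau(u)$ by $\frac{1+\tau}{1-\tau}=\bigl(\frac{1+u}{1-u}\bigr)^{1/\beta}$. It preserves $(-1,1)$, maps the upper half-plane into the region $0<\vartheta<\pi/\beta$, and satisfies $\tau(u)=u/\beta+O(u^3)$. By Lemma~\ref{lem:loewner}(ii), the function
\[
u\,g(\tau(u))=F'(0)u+\frac{F''(0)}{2\beta}u^2+\frac{F'''(0)}{6\beta^2}u^3+\cdots
\]
is operator convex on $(-1,1)$. Lemma~\ref{lem:loewner}(i) gives $|F'''(0)|\le3\beta F''(0)$. If $\alpha\le2$, then $\tau(u)=u$, and $F$ itself is operator convex.
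\end{proof}

\subsection{Additive divergences}\label{sec:div}

For $0<\alpha<1$, Roy~\cite[Definition~2.1]{Roy} considers the set $\mathcal Q_\alpha$ of positive functions of two matrices that equal $x^\alpha y^{1-\alpha}$ on scalars, satisfy (R2), and do not decrease under quantum channels. These are unitarily invariant and jointly concave, so they are concave R\'enyi functionals. Write $D_Q=\frac1{\alpha-1}\log Q$ on states. We use two results from that preprint.
\begin{enumerate}[label=(\alph*)]
\item The set $\mathcal Q_\alpha$ is compact and metrizable for pointwise convergence. Every additive quantum R\'enyi divergence of order $\alpha$ equals $\int D_Q\,d\nu(Q)$ for a Borel probability measure $\nu$ on $\mathcal Q_\alpha$~\cite[Lemma~2.2 and Proposition~2.3]{Roy}.
\item Given an additive quantum relative entropy $D$ and orders $\alpha_j\uparrow1$, there are $Q_j\in\mathcal Q_{\alpha_j}$ with $D_{Q_j}\to D$ pointwise~\cite[Theorem~B and Theorem~2.4]{Roy}.
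\end{enumerate}

\begin{proof}[Proof of Corollary~\ref{cor:div}]
For $Q\in\mathcal Q_\alpha$, equation~\eqref{eq:scaling} gives
\[
\widehat{D_Q}(X\|Y)=\frac{\tr X}{\alpha-1}\log\frac{Q(X,Y)}{\tr X}.
\]
We argue as in~\cite[Section~4.3]{HSF}. Along a line, $\tr X$ is a positive affine function $\ell$, and $Q$ is a positive operator concave function $F$ by Theorem~\ref{thm:main}(i). The map $(A,B)\mapsto A^{1/2}\log(A^{-1/2}BA^{-1/2})A^{1/2}$ is jointly concave and nondecreasing in $B$. Substituting $A=\ell(T)$ and $B=F(T)$ shows that $\ell\log(F/\ell)$ is operator concave. So $\widehat{D_Q}$ is real analytic and operator convex along lines.

For $\alpha<1$, approximate the measure in (a) weakly by finitely supported probability measures and apply Lemma~\ref{lem:closed}. For $\alpha=1$, apply that lemma to the sequence in (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:pqs}}\label{sec:pqs}

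\subsection{The compatible cases}

Let $p=1$, so that $s(1+q)\geq1$. If $s=1$, then $q=0$ and the function is linear. Otherwise put $\theta=-qs/(s-1)\in[0,1]$, and let $T\#_\theta Y=T^{1/2}(T^{-1/2}YT^{-1/2})^\theta T^{1/2}$. Consider
\[
Q(X,Y,T)=\Psi_s(X,T\#_\theta Y).
\]
The geometric mean is jointly concave and respects direct sums and tensor products. The function $\Psi_s$ is jointly convex~\cite{FL}, nondecreasing in its first argument, and nonincreasing in its second. So $Q$ is a monotone convex R\'enyi functional of order $s$. Since $Q(X,Y,I)=\Psi_{1,q,s}(X,Y)$, Proposition~\ref{prop:convex} shows that
\begin{equation}\label{eq:p1}
\Psi_{1,q,s}\text{ is }\max\{1,s-1\}\text{-compatible}\quad\text{for }-1<q\le0,\ s\geq1/(1+q).
\end{equation}
The case $q=0$ follows because $\Psi_{p,0,s}=\Psi_{1,0,ps}$.

The remaining case, $s=1$ and $p>1$, follows from~\cite[Section~4.2]{HSF}. That section proves $1$-compatibility, in the Loewner order, of the composed noncommutative perspective $P_g(A,P_h(B,C))$ when $g$ is operator concave and operator monotone and $h$ is positive and operator concave. Since $p+q\geq1$, we may take $g(x)=-x^{1-p}$ and $h(x)=x^{-q/(p-1)}$. At $(A,B,C)=(X\otimes I,I,I\otimes\bar Y)$ the perspective equals $-X^p\otimes\bar Y^q$, and a positive linear functional maps this to $-\tr[X^pY^q]$. Part (i) now follows from Lemma~\ref{lem:barrier}.

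\subsection{Failure of the natural barrier}

Let $p>1$ and $q<0$, and suppose that~\eqref{eq:weighted} is self-concordant. We show that $s=1$. We may take $n=2$, since for larger $n$ we can append identity blocks and add $n-2$ to $t$.

For small $\delta>0$ put $\eta=\delta^{(1+p)/2}$, so that $\delta^p\ll\eta\ll\delta$. Consider the line segment
\[
t=\eta^{2s},\qquad X(u)=\begin{bmatrix}\delta^2&\eta u\\\eta u&1\end{bmatrix},\qquad Y=\begin{bmatrix}1&0\\0&\eta^{3/q}\end{bmatrix},\qquad|u|\le\tfrac12.
\]
The smaller eigenvalue of $X(u)$ lies in $(0,\delta^2]$. The larger tends to one, and its unit eigenvector has first entry $\eta u(1+o(1))$. Hence
\[
(X(u)^p)_{11}=\eta^2u^2(1+o(1))+O(\delta^{2p}).
\]
The $(2,2)$ entry of the positive matrix $Y^{q/2}X(u)^pY^{q/2}$ is $O(\eta^3)$. So this matrix, divided by $\eta^2$, tends uniformly to $\diag(u^2,0)$ as $\delta\to0$. Also $\det X(u)/\det X(0)\to1$.

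Let $\varphi_\delta(u)$ be the restriction of~\eqref{eq:weighted} to the segment, minus its value at $u=0$. We have shown that
\[
\varphi_\delta(u)\to\varphi(u)\coloneqq-b\log(1-|u|^{2s}).
\]
Each $\varphi_\delta$ is even, so $\varphi_\delta'(0)=0$. With $\kappa_\delta=\varphi_\delta''(0)^{1/2}$, the standard bounds for self-concordant functions~\cite[Section~5.1]{Nes} read
\[
\kappa_\delta|u|-\log(1+\kappa_\delta|u|)\le\varphi_\delta(u)\le-\kappa_\delta|u|-\log(1-\kappa_\delta|u|),
\]
where the upper bound requires $\kappa_\delta|u|<1$. The lower bound shows that $\kappa_\delta$ is bounded. Let $\kappa$ be a limit point. The upper bound shows that $\kappa>0$, since $\varphi$ is not identically zero. The two bounds then give $\varphi(u)\sim\kappa^2u^2/2$ as $u\to0$. Since $\varphi(u)\sim b|u|^{2s}$, we conclude that $s=1$. This proves part (ii).

\subsection{A lifted barrier}

Let $p>1$ and $-1<q<0$. Put
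\[
s_1=\frac{s(p+q)}{p-1},\qquad s_2=\frac{s(p+q)}{1+q},\qquad\text{so that}\quad\frac1{s_1}+\frac1{s_2}=\frac1s.
\]
Like the variational formulas in~\cite{Zhang}, the next identity comes from H\"older's inequality. It reduces the case $p>1$ to the case $p=1$.

\begin{lem}\label{lem:lift}
Let $f(X,Y,R,S)=\frac s{s_1}\Psi_{1,p-2,s_1}(R,X)+\frac s{s_2}\Psi_{1,q,s_2}(S,Y)$. For $X,Y\succ0$,
\[
\Psi_{p,q,s}(X,Y)=\min\left\{f(X,Y,R,S):\begin{bmatrix}R&X\\X&S\end{bmatrix}\succeq0\right\}.
\]
\end{lem}
\begin{proof}
Put $K=X^{p/2}Y^{q/2}$, $A=X^{(p-2)/2}RX^{(p-2)/2}$ and $B=Y^{q/2}SY^{q/2}$. By congruence, the constraint becomes $\left[\begin{smallmatrix}A&K\\K^*&B\end{smallmatrix}\right]\succeq0$. Equivalently, $K=A^{1/2}CB^{1/2}$ for a contraction $C$. H\"older's inequality for Schatten norms and the arithmetic--geometric mean inequality give
\[
\tr[(K^*K)^s]\le(\tr A^{s_1})^{s/s_1}(\tr B^{s_2})^{s/s_2}\le\frac s{s_1}\tr A^{s_1}+\frac s{s_2}\tr B^{s_2}.
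\]
The left side is $\Psi_{p,q,s}(X,Y)$ and the right side is $f$. A singular value decomposition of $K$ shows that $A=(KK^*)^{s/s_1}$ and $B=(K^*K)^{s/s_2}$ are feasible and give equality.
\end{proof}

Since $s_1\geq1/(p-1)$ and $s_2\geq1/(1+q)$, statement~\eqref{eq:p1} applies to both terms of $f$. So $f$ is $\beta$-compatible with $\beta=\max\{1,s_1-1,s_2-1\}$. By Lemma~\ref{lem:barrier},
\begin{equation}\label{eq:lifted}
-\log(t-f(X,Y,R,S))-\beta^3\left(\log\det\begin{bmatrix}R&X\\X&S\end{bmatrix}+\log\det X+\log\det Y\right)
\end{equation}
is a $(1+4\beta^3n)$-self-concordant barrier.

If $q=-1$, we instead set $S=Y$, $f=\Psi_{1,p-2,s}(R,X)$ and $\beta=\max\{1,s-1\}$ in~\eqref{eq:lifted}. The minimum of $f$ is then attained at $R=XY^{-1}X$, and again equals $\Psi_{p,q,s}(X,Y)$.

In both cases the domain of~\eqref{eq:lifted} projects onto the interior of $\epi\Psi_{p,q,s}$ with bounded fibers. Minimizing a self-concordant barrier over such fibers gives a self-concordant barrier for the projection with the same parameter~\cite[Section~5.1]{NN}. This proves part (iii). An algorithm can also work directly with~\eqref{eq:lifted}.

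\section{Conclusion}

For concave R\'enyi functionals, and for monotone convex ones of order at most two, operator convexity or concavity along lines follows from the axioms. The natural barrier of any new functional of these kinds is therefore self-concordant and optimal. Its practical use still requires a way to evaluate the functional and its derivatives.

Three questions are not settled here. First, for a general convex R\'enyi functional that is not monotone, we have the representation in Theorem~\ref{thm:structure}(ii) but no barrier with parameter linear in $n$. The lift in Lemma~\ref{lem:lift} may extend to the two-circle functionals of~\cite{Roy}, but passing to their limits would require constants that are uniform in the exponents, and ours are not. Second, for $\alpha>2$ our compatibility constant $\alpha-1$ exceeds the scalar value $(2\alpha-1)/3$ found in~\cite{HSF}, by a factor below $3/2$. We do not know whether the scalar value holds for all monotone functionals. Third, the approximants in Theorem~\ref{thm:structure} are semidefinite representable, but our proof gives no bound on their size in terms of the accuracy.

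\appendix
\section{Proof of Lemma~\ref{lem:closed}}\label{app}

Operator convexity is preserved by nonnegative combinations and pointwise limits. So we need only show that a pointwise limit $f$ of a sequence $f_j$ in the cone is real analytic.

Fix a closed ball in $\Omega$ with center $x$ and radius $\rho$. The $f_j$ are convex, so they are uniformly bounded on this ball and their gradients at $x$ are bounded. Let $T_{j,k}$ be the homogeneous part of degree $k$ in the Taylor series of $f_j$ at $x$. For $\|h\|\le\rho$ and $k\geq2$, Lemma~\ref{lem:loewner}(i) gives
\[
|T_{j,k}(h)|\le T_{j,2}(h)\le2\bigl(f_j(x+h/2)+f_j(x-h/2)-2f_j(x)\bigr).
\]
Thus all the $T_{j,k}$ are bounded by one constant $C$ on the real ball of radius $\rho$. By polarization, $|T_{j,k}(h)|\le C(2e\|h\|/\rho)^k$ for complex $h$. The $f_j$ therefore extend to uniformly bounded holomorphic functions on a fixed complex neighborhood of $x$. By Montel's theorem, $f$ is analytic near $x$.\qed

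\end{document}
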